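# Single Occurrence under Cardinality Constraints: Tight Domain Reduction for Lifted MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The single occurrence rule solves MAP inference in a large class of Markov logic networks (MLNs) by shrinking each domain to one constant. Its solutions make every predicate uniformly true or uniformly false, so the rule fails once the number of true groundings of a predicate is constrained. We determine how many constants are needed in that case. For single occurrence MLNs with at most $k\ge3$ variables per formula and domains of size at most $n$, the worst-case answer is $(\log n)^{\alpha_k+o(1)}$, where $1+\alpha_k$ is the growth rate of the Fibonacci sequence of order $k-1$. For three variables the exponent is $(\sqrt5-1)/2$, while for two variables a bounded number of constants suffices. We also show that constrained MAP inference in single occurrence MLNs takes quasi-polynomial time in $n$, and that polynomial time for all of them would place NP in deterministic time $2^{O(s^{1+\epsilon})}$ on inputs of length $s$, for every $\epsilon>0$.

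## 1 Introduction

Markov logic [13] describes a large graphical model by a few weighted first-order formulas, and lifted inference tries to answer queries without building that model. MAP queries allow especially strong reductions. Apsel and Brafman [2] and Sarkhel et al. [14] found conditions under which an optimal assignment treats all groundings of a predicate alike. Mittal et al. [11] proved this for every *single occurrence* MLN, and showed that each domain of such an MLN can be replaced by one constant. Their rule has since been extended to constraints on variable substitutions [12] and to marginal MAP [15].

In the solutions produced by this rule, either everybody is friends with everybody or nobody has a friend. A standard way to exclude such answers is a *cardinality constraint*, which bounds the number of true groundings of a predicate. We ask what remains of the rule under these constraints: how far can the domains still be reduced?

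Existing work gives two partial answers. Kuželka [10] showed that cardinality constraints preserve polynomial time weighted model counting. This covers two-variable theories, but does not apply to the single occurrence rule, which lifts only maximization. In integer programming, Eisenbrand and Shmonin [4] proved a logarithmic bound on the support of solutions of linear systems, which Kuncak and Rinard [9] used for set cardinality constraints. Applied to one domain at a time, that bound leaves $O(\log n)$ constants. For general linear systems it is nearly optimal [1].

Our *first result* is that $(\log n)^{\alpha_k+o(1)}$ constants suffice, where $\alpha_k<1$ depends only on the number $k$ of variables per formula. Our *second result* is a fixed MLN, for each $k\ge3$, that needs this many. Our *third result* uses that MLN to relate constrained MAP inference, in both directions, to the deterministic time complexity of NP. The known lower bounds for lifted inference [3, 8] encode computations of length polynomial in $n$. Our instances have optimal solutions with descriptions of polylogarithmic size, so the computation must instead be read from the digits of the cardinalities.

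## 2 Background

An MLN $M$ is a set of pairs $\{(f_i,w_i)\}_{i=1}^m$. Each $w_i$ is rational, and each $f_i$ is a quantifier-free formula without constants, function symbols or equality. Given finite nonempty domains, an *assignment* $\mathbf x$ gives a truth value to each ground atom. We write $n_i(\mathbf x)$ for the number of true groundings of $f_i$, and call these numbers the *counts* of $\mathbf x$. MAP inference maximizes $\sum_i w_in_i(\mathbf x)$.

Variables are standardized apart. Placing two variables together whenever they occupy the same position of a predicate, and closing transitively, partitions them into *classes*. Class $j$ has domain $\Delta_j$, and we treat different domains as disjoint. The MLN is *single occurrence* if no formula contains two variables of one class [11].

A *cardinality constraint* has the form $l\le|P|\le u$, where $|P|$ is the number of true groundings of the predicate $P$. *Constrained MAP inference* maximizes over the assignments that meet all given constraints. The MLN is fixed, and the input consists of the domain sizes and the bounds. We write $n$ for the largest domain size. An algorithm is *domain lifted* if it runs in time polynomial in $n$ [16].

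## 3 Basic Framework

### 3.1 Motivation

Consider the following example from [11]:
$$Parent(X,Y)\wedge Friend(Y,Z)\Rightarrow Knows(X,Z).$$
It is single occurrence, so one constant per class suffices for MAP. Under the constraint $|Friend|=150n$ with $n$ large, no uniform assignment is feasible. We may still hope to keep a few constants and let each stand for a group of indistinguishable ones.

This hope depends on single occurrence. The second rule of [11] discards formulas that hold under all uniform assignments, such as $F(X,Y)\Rightarrow F(Z,Z)$. If this formula has positive weight and we require $|F|=n$, the unique optimum is the identity relation, in which all $n$ constants are distinguishable. So the second rule gives no reduction under cardinality constraints, and we study the first.

### 3.2 Notation and Preliminaries

From now on $M$ is single occurrence, with $d$ classes and at most $k$ variables per formula. We assume that no atom repeats a variable. (In a single occurrence MLN, a repetition occurs in every atom of that predicate, so its arity can be lowered.) We also include a unit formula of weight zero for each predicate. This preserves single occurrence and makes every $|P|$ one of the counts. Logarithms are to base 2.

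**Definition 3.1.** *Two constants of one class are* twins *in $\mathbf x$ if replacing an occurrence of one by the other never changes the value of a ground atom. The* width *of $\mathbf x$ is the largest number of pairwise non-twin constants in a class.*

Assignments of width 1 are exactly the *extreme* assignments of [11]. An assignment of width $L$ is described by an assignment on $L$ constants per class, together with a multiplicity for each constant.

**Definition 3.2.** *For $k\ge3$, put $r=k-1$, and let $\varphi\in(1,2)$ solve*
$$\varphi^{-1}+\varphi^{-2}+\dots+\varphi^{-r}=1. \tag{1}$$
*Define $\alpha_k=\varphi-1$. Equivalently, $\alpha_k$ is the positive solution of $\alpha=1-(1+\alpha)^{-r}$.*

Thus $\alpha_3\approx0.618$, $\alpha_4\approx0.839$, $\alpha_5\approx0.928$, and $\alpha_k\to1$. The case of two variables is elementary.

**Proposition 3.1.** *If $k\le2$, then for every assignment there is one of width $O(1)$ with the same counts.*

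*Proof.* Split each domain into cells according to the unary predicates. For two cells from different classes, colour each pair in their product by the values of its binary atoms. The counts depend only on the nullary predicates, the cell sizes, and the number of pairs of each colour in each such rectangle.

Refill each rectangle row by row with its colours in sorted order. The colour now changes $O(1)$ times, so the rectangle has $O(1)$ distinct rows and columns. There are $O(1)$ rectangles. ∎

## 4 Exploiting Multilinearity

Single occurrence makes the counts linear in the multiplicities of each class. The coefficients are built from the multiplicities of the other classes, so a bound for all classes can be fed back to obtain a better one.

### 4.1 A Reduction that Preserves All Counts

**Theorem 4.1.** *Let $M$ be single occurrence with at most $k\ge3$ variables per formula, and let $\epsilon>0$. For every assignment there is one on the same domains, with exactly the same counts, of width $O((\log n)^{\alpha_k+\epsilon})$. The implied constant depends only on $M$ and $\epsilon$.*

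*Proof.* Fix an assignment $\mathbf x$. Let $\mu$ give each constant a nonnegative integer multiplicity, with total $|\Delta_j|$ on each class $j$. Replace every constant $a$ by $\mu(a)$ twin copies. The resulting assignment has counts
$$N_i(\mu)=\sum_{(a_1,\dots,a_s)}\mu(a_1)\cdots\mu(a_s), \tag{2}$$
where the sum is over the groundings of $f_i$ that are true in $\mathbf x$.

Call $\mu$ *admissible* if $N_i(\mu)=n_i(\mathbf x)$ for all $i$. The function $\mu\equiv1$ is admissible. Fix an admissible $\mu$ that maximizes $\sum_a\mu(a)^2$. It suffices to bound its support.

For a function $\nu$ on $\Delta_j$, let $\mu[\nu]$ be $\mu$ with its values on $\Delta_j$ replaced by $\nu$. Let $T_j(\nu)$ be the vector consisting of $\sum_a\nu(a)$ and the numbers $N_i(\mu[\nu])$ for the formulas that contain a variable of class $j$. By single occurrence, $T_j$ is linear. The first lemma is a standard exchange argument from integer programming [4, 6].

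**Lemma 4.1.** *For every $j$, the map $T_j$ is injective on the integer functions $\nu$ with $0\le\nu\le\mu|_{\Delta_j}$.*

*Proof.* Suppose $T_j(\nu)=T_j(\nu')$ and $z=\nu-\nu'\ne0$. Extend $z$ by zero to the other classes. Then $\mu+z$ and $\mu-z$ are both admissible. Their sums of squares have average $\sum\mu(a)^2+\sum z(a)^2$, contradicting the choice of $\mu$. ∎

On these functions $T_j$ takes at most $(n+1)^{km+1}$ values. Setting $B=d(km+1)\log(n+1)$, we obtain
$$\sum_a\log(\mu(a)+1)\le B. \tag{3}$$

For real $b\in[1,B]$, call a constant *$b$-large* if $\mu(a)+1\ge2^b$. Let $\rho(b)$ be the number of $b$-large constants in all classes. By (3), $\rho(b)\le B/b$. In particular the support has size $\rho(1)\le B$.

We write $\lesssim$ for inequality up to a factor $(\log B)^{O(1)}$, with constants depending only on $M$ and the exponent $\gamma$ below.

**Lemma 4.2.** *Let $\gamma>0$. If $\rho(b)\lesssim(B/b)^\gamma$ for all $b\in[1,B]$, then the same holds with $\gamma$ replaced by $1-(1+\gamma)^{-r}$.*

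*Proof.* Fix $b$ and a class $j$. Let $\Lambda$ be the set of $b$-large constants of $\Delta_j$. Consider the integer functions $\nu$ supported on $\Lambda$ with $0\le\nu(a)<2^b$. There are at least $2^{b|\Lambda|}$ of them, and Lemma 4.1 applies to all of them. We bound the number of their images under $T_j$.

Put $t=B/b$ and $\theta=1+\gamma$, and define thresholds
$$b_i=B\,t^{-\theta^{\,i-1-r}}\qquad(1\le i\le r+1).$$
Then $B\ge b_1\ge\dots\ge b_{r+1}=b$.

Take a formula containing class $j$. Its sum (2) receives contributions only from groundings inside the support of $\mu$, and there are at most $B^k$ of these. In each one, list the constants outside class $j$ as $a_1,\dots,a_s$, in nonincreasing order of multiplicity. Here $s\le r$. The *head* of the grounding is the longest prefix $(a_1,\dots,a_h)$ in which each $a_i$ is $b_i$-large. It does not depend on $\nu$.

Every factor outside the head is less than $2^{b_{h+1}}$. For the remaining multiplicities this follows from their order and the maximality of the head. For the factor from $\nu$ it follows from $b\le b_{h+1}$. Grouping the terms by head therefore writes the count as
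$$\sum_{H=(a_1,\dots,a_h)}\mu(a_1)\cdots\mu(a_h)\,c_H(\nu),\qquad 0\le c_H(\nu)\le B^k2^{kb_{h+1}},$$
with integer coefficients $c_H(\nu)$. These coefficients determine the count. There are at most $\rho(b_1)\cdots\rho(b_h)$ heads of length $h$. The remaining entry $\sum_a\nu(a)$ is at most $B2^b$. Injectivity now gives
$$b|\Lambda|\ \lesssim\ \sum_{h=0}^{r}b_{h+1}\prod_{i=1}^h\rho(b_i).$$

Since $\gamma\sum_{i=1}^h\theta^{i-1-r}=\theta^{h-r}-\theta^{-r}$, the hypothesis bounds every summand by the same quantity:
$$b_{h+1}\prod_{i=1}^h\rho(b_i)\ \lesssim\ B\,t^{-\theta^{h-r}}\,t^{\theta^{h-r}-\theta^{-r}}=B\,t^{-\theta^{-r}}.$$
Hence $|\Lambda|\lesssim t^{1-\theta^{-r}}$. Summing over the classes proves the lemma. ∎

The map $F(\gamma)=1-(1+\gamma)^{-r}$ is increasing and strictly concave, with fixed points $0$ and $\alpha_k$. Its iterates starting at $\gamma=1$ therefore decrease to $\alpha_k$. After a number of applications of Lemma 4.2 depending only on $k$ and $\epsilon$, we have $\rho(1)\lesssim B^{\alpha_k+\epsilon/2}$. Since $B=O(\log n)$, the theorem follows. ∎

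### 4.2 Quasi-Polynomial Lifted MAP

Theorem 4.1 applies to any objective and any constraints that depend only on the counts. Algorithm 1 uses it for constrained MAP.

**Algorithm 1** Constrained MAP over reduced domains

1. Let $L$ be the width bound of Theorem 4.1.
2. Enumerate all assignments on $L$ constants per class, and all multiplicities that sum to the given domain sizes.
3. Compute the counts of each candidate by (2).
4. Return the best candidate that meets the constraints, or report that none does.

**Corollary 4.1.** *For $k\ge3$ and every $\epsilon>0$, constrained MAP inference in $M$ takes time $2^{O((\log n)^{k\alpha_k+\epsilon})}$. When all numbers are written in binary, deciding whether given counts are attainable is in NP, and so is deciding whether the constrained MAP value reaches a threshold.*

*Proof.* There are $2^{O(L^k)}n^{O(L)}$ candidates, and $k\alpha_k\ge1+\alpha_k$. Each candidate can be written down and evaluated in time polynomial in $\log n$. ∎

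## 5 Forcing Many Constants

**Theorem 5.1.** *For every $k\ge3$ there is a single occurrence MLN $M_k$, with at most $k$ variables per formula, that has the following property. For all sufficiently large $n$, there are feasible cardinality constraints on domains of size $n$ under which every constrained MAP assignment has width at least*
$$(\log n)^{\alpha_k}/(\log\log n)^{O(1)}.$$

We build blocks of constants in levels, with rapidly decreasing sizes. Each block is addressed by one block from each of the previous $r$ levels. Once the sizes at those levels are forced, their products act as place values in a single count, and the digits of that count force the sizes at the next level. The number of blocks at a level can thus be the product of the previous $r$ numbers, which leads to (1).

### 5.1 The Theory

There are $2k$ classes, with domains $\mathcal Y_j$ and $\mathcal U_j$ for $j\in\{0,\dots,k-1\}$. Blocks will be subsets of $\mathcal Y_j$. We call the elements of $\mathcal U_j$ *names*. In the formulas below $i\ne j$, and the variables range as follows: $Y$ over $\mathcal Y_j$, $U$ over $\mathcal U_j$, $T$ and $T_i$ over $\mathcal Y_i$, and $V$ over $\mathcal U_i$.

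The *rules* are:

- **R1.** $Link_{ji}(Y,V)\Rightarrow(Adr_{ji}(Y,T)\Leftrightarrow In_i(V,T))$
- **R2.** $Match_{ji}(U,Y)\Rightarrow(Link_{ji}(Y,V)\Leftrightarrow Key_{ji}(U,V))$
- **R3.** $Link_{ji}(Y,V)\wedge Key_{ji}(U,V)\Rightarrow Match_{ji}(U,Y)$
- **R4.** $\neg Seed^1_j(U)\wedge\neg Seed^2_j(U)\Rightarrow\big(In_j(U,Y)\Leftrightarrow Used_j(U)\wedge Act_j(Y)\wedge\bigwedge_{i\ne j}Match_{ji}(U,Y)\big)$

The *counted formulas* are:

- **C1.** $Act_j(Y)$, $\ Used_j(U)$, and $In_j(U,Y)$
- **C2.** $Seed^a_j(U)$, and $Seed^a_j(U)\wedge In_j(U,Y)$, for $a=1,2$
- **C3.** $Act_j(Y)\wedge Adr_{ji}(Y,T)$, and $Act_j(Y)\wedge Adr_{ji}(Y,T)\wedge Link_{ji}(Y,V)$
- **C4.** $Act_j(Y)\wedge\bigwedge_{i\ne j}Adr_{ji}(Y,T_i)$

Every formula has at most $k$ variables, all from different classes. For a binary predicate $P$, we write $P[a]=\{b:P(a,b)\}$.

### 5.2 The Intended Assignment

Choose integers $K\ge3$ and $g$ with $2^g>K^{2k}$. Let $D$ be the least positive multiple of $k$ with $K^{\varphi^{r-D-1}}\le2$, so that $D=O(\log\log K)$. Put
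$$K_\ell=\big\lceil K^{\varphi^{\ell-D-1}}\big\rceil\qquad(1\le\ell\le D+1).$$
Then $K_1=\dots=K_r=2$ and $K_{D+1}=K$. By (1),
$$K_\ell\le K_{\ell-1}\cdots K_{\ell-r}\qquad(\ell>r). \tag{4}$$
Define $g_D=g$ and $g_{\ell-1}=4kK_\ell g_\ell$ for $1\le\ell\le D$.

*Level* $\ell$ consists of $K_\ell$ blocks in $\mathcal Y_{\ell\bmod k}$, and all blocks are disjoint. For $\ell\le D$ their sizes are $2^{ag_\ell}$, for $a=1,\dots,K_\ell$. The blocks of level $D+1$ are singletons. Let $\tau_\ell$ be the total size of the blocks at levels greater than $\ell$. For $0\le\ell\le D$,
$$\tau_\ell^{2k}<2^{g_\ell}\qquad\text{and}\qquad\sum_{\ell<\ell'\le D}K_{\ell'}g_{\ell'}<g_\ell. \tag{5}$$
Both inequalities follow by downward induction. For the first, use $\tau_D=K$ and $\tau_{\ell-1}<2^{(K_\ell+1)g_\ell}\le2^{2K_\ell g_\ell}$. For the second, use $(K_\ell+1)g_\ell<g_{\ell-1}$.

By the second inequality, a sum $\sum_{\ell=1}^D a_\ell g_\ell$ with integers $0\le a_\ell\le K_\ell$ determines its coefficients. In particular, the block sizes at levels up to $D$ are distinct.

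Let every domain have size $n\ge2^{g_0}$, which leaves room for all blocks and one name for each. Since $\sum_{i\ge1}\varphi^{-i}=1/\alpha_k$,
$$g_0=g(4k)^D\prod_{\ell\le D}K_\ell\ \le\ g(8k)^DK^{1/\alpha_k}\ \le\ g\,K^{1/\alpha_k}(\log K)^{O(1)}. \tag{6}$$

Give each block $\beta\subseteq\mathcal Y_j$ of level $\ell>r$ an *address* consisting of one block from each of the previous $r$ levels. The address has exactly one block $\beta_i\subseteq\mathcal Y_i$ for each $i\ne j$. By (4), we can choose all addresses distinct. The vectors $(|\beta_i|)_{i\ne j}$ are then distinct for the addressed blocks of $\mathcal Y_j$.

The intended assignment $\mathbf x^*$ is as follows.

- Each block $\beta\subseteq\mathcal Y_j$ has its own name $u_\beta\in\mathcal U_j$, with $In_j[u_\beta]=\beta$.
- For $1\le j\le r$, $Seed_j^a$ holds of the name of the $a$-th block of level $j$.
- For each addressed block $\beta\subseteq\mathcal Y_j$, $Used_j(u_\beta)$ holds and $Key_{ji}[u_\beta]=\{u_{\beta_i}\}$.
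- For each $y$ in such a block, $Act_j(y)$ holds, $Adr_{ji}[y]=\beta_i$, and $Link_{ji}[y]=\{u_{\beta_i}\}$.
- $Match_{ji}(u,y)$ holds exactly when $Key_{ji}[u]=Link_{ji}[y]$.

All other atoms are false. Rules R1 and R2 hold by definition. R3 holds because the sets involved have at most one element. R4 holds because addresses are distinct.

### 5.3 The Counts Force the Blocks

Call an assignment on these domains a *model* if it satisfies all groundings of the rules and agrees with $\mathbf x^*$ on the counts of C1–C4.

In a model, the *size* of a name $u\in\mathcal U_j$ is $|In_j[u]|$. An element $y\in\mathcal Y_j$ is *active* if $Act_j(y)$ holds. Put $e_i(y)=|Adr_{ji}[y]|$ and $\lambda_i(y)=|Link_{ji}[y]|$. For an addressed block $\beta\subseteq\mathcal Y_j$, define
$$G_\beta=\{y\in\mathcal Y_j\text{ active}: e_i(y)=|\beta_i|\text{ for all }i\ne j\}.$$
These sets are pairwise disjoint.

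**Lemma 5.1.** *Every model satisfies $(A_\ell)$ for $r\le\ell\le D$, and $(B_\ell)$ for $r\le\ell\le D+1$.*

- *$(A_\ell)$: For every block $\beta\subseteq\mathcal Y_j$ of level at most $\ell$, exactly one name in $\mathcal U_j$ has size $|\beta|$.*
- *$(B_\ell)$: For every addressed block $\beta\subseteq\mathcal Y_j$ of level at most $\ell$, we have $|G_\beta|=|\beta|$, and $\lambda_i(y)=1$ for all $y\in G_\beta$ and $i\ne j$.*

*Proof.* Statement $(B_r)$ is vacuous. For $1\le j\le r$, the counts C2 supply a seed name of the correct size for each block of level $j$. By the count of $In_j$, the other names have total size at most $\tau_r<2^{g_r}$. This gives $(A_r)$.

Assume $(A_\ell)$ and $(B_\ell)$ for all models, where $\ell\le D$. For each index $i$, call the sizes of the blocks of $\mathcal Y_i$ at levels up to $\ell$ *known*, and likewise the names in $\mathcal U_i$ that have these sizes. By the count of $In_i$, the unknown names of $\mathcal U_i$ have total size at most $\tau:=\tau_\ell$.

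Let $j=(\ell+1)\bmod k$. Let $Z$ be the set of active elements of $\mathcal Y_j$ outside the sets $G_\beta$ of level at most $\ell$. The count of $Act_j$ gives $|Z|\le\tau$.

**Step 1: each $e_i(y)$ is known or small.** Fix $i\ne j$. The two counts in C3 are equal in $\mathbf x^*$. Together with $(B_\ell)$, this gives
$$\sum_{y\in Z}e_i(y)(\lambda_i(y)-1)=0.$$
By R1, every name linked to $y$ has size $e_i(y)$. So if $\lambda_i(y)\ge1$, there are two cases. Either $e_i(y)$ is known and $\lambda_i(y)=1$, or all linked names are unknown and $e_i(y)\lambda_i(y)\le\tau$.

The positive terms of the sum therefore total at most $\tau^2$. Hence $e_i(y)\le\tau^2$ whenever $\lambda_i(y)=0$. Known sizes exceed $\tau^2$ by (5), so each $y\in Z$ satisfies exactly one of
$$e_i(y)\text{ is known and }\lambda_i(y)=1,\qquad\text{or}\qquad e_i(y)\le\tau^2. \tag{7}$$

**Step 2: proof of $(B_{\ell+1})$.** Give $y\in Z$ the *pattern* $\pi=(\pi_i)_{i\ne j}$, where $\pi_i=e_i(y)$ if this size is known and $\pi_i=1$ otherwise. Subtract from the count C4 the contributions fixed by $(B_\ell)$. The remainder is the same in every model, and it equals
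$$\sum_{y\in Z}\prod_{i\ne j}e_i(y)=\sum_\pi c_\pi\prod_{i\ne j}\pi_i.$$
Here $c_\pi$ sums, over the elements with pattern $\pi$, the product of their unknown values $e_i(y)$. By (7) and (5),
$$0\le c_\pi\le\tau^{2r+1}<2^{g_\ell}.$$

Different indices $i$ use different levels, and each $g_{\ell'}$ with $\ell'\le\ell$ is a multiple of $g_\ell$. By the uniqueness noted after (5), distinct patterns give distinct powers $\prod_i\pi_i$ of $2^{g_\ell}$. The $c_\pi$ are thus digits in base $2^{g_\ell}$, and they have the same values as in the model $\mathbf x^*$.

For a block $\beta$ of level $\ell+1$, all entries of $\pi=(|\beta_i|)_{i\ne j}$ are known, so $c_\pi=|G_\beta|$. In $\mathbf x^*$ this number is $|\beta|$. The claim about $\lambda_i$ follows from (7).

**Step 3: proof of $(A_{\ell+1})$ when $\ell<D$.** Only $\mathcal U_j$ needs attention. Put $\sigma=\tau_{\ell+1}\ge K$, and let $W$ be the set of unknown names in $\mathcal U_j$ of positive size.

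By C2, the seeds are exactly the known names belonging to levels up to $r$. By R4, all other names of positive size satisfy $Used_j$. The count of $Used_j$ therefore bounds $|W|$ by the number of blocks of $\mathcal Y_j$ at levels greater than $\ell$. So $|W|\le K_{\ell+1}+\sigma\le2\sigma$.

Let $\beta\subseteq\mathcal Y_j$ be an addressed block of level at most $\ell+1$. By $(A_\ell)$, $(B_{\ell+1})$ and R1, an active $y$ lies in $G_\beta$ exactly when, for every $i\ne j$, the set $Link_{ji}[y]$ consists of the unique name of size $|\beta_i|$.

Suppose $u\in W$ and $In_j[u]$ contains some $y\in G_\beta$. Rules R4 and R2 give $Key_{ji}[u]=Link_{ji}[y]$ for every $i\ne j$. Then R3 and R4 give $G_\beta\subseteq In_j[u]$, while R4 and R2 give the reverse inclusion. Since $u$ is unknown, $\beta$ has level $\ell+1$.

If instead $In_j[u]$ meets none of these sets, it lies among the remaining active elements. There are at most $\sigma$ of those. The total size of $W$ is therefore
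$$c_0+\sum_{a=1}^{K_{\ell+1}}c_a2^{ag_{\ell+1}},$$
where $c_a\le2\sigma$ is the number of names of size $2^{ag_{\ell+1}}$, and $0\le c_0\le2\sigma^2$. All these coefficients are less than $2^{g_{\ell+1}}$ by (5).

By the count of $In_j$, the same total equals $\sum_a2^{ag_{\ell+1}}$ plus a number between $0$ and $\sigma$. Comparing digits gives $c_a=1$ for every $a\ge1$. ∎

*Proof of Theorem 5.1.* For each counted formula $f$, introduce a predicate $P_f$ on its variables and the rule $P_f\Leftrightarrow f$. Let $M_k$ consist of these rules and R1–R4, all with weight 1. It does not depend on $K$ or $g$.

Constrain $|P_f|$ to equal the count of $f$ in $\mathbf x^*$. Then $\mathbf x^*$ extends to a feasible assignment that satisfies every grounding of every rule. Hence every constrained MAP assignment restricts to a model.

By $(B_{D+1})$, a model has $K$ elements of one class with distinct vectors $(e_i(y))_i$. No two of them are twins, so the width is at least $K$. Take $g=\lceil2k\log K\rceil+1$. By (6), the construction fits in domains of size $n$ with $K=\lfloor(\log n)^{\alpha_k}/(\log\log n)^C\rfloor$, for a suitable constant $C$. ∎

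## 6 Complexity

Theorem 5.1 limits domain reduction. The same construction also limits arbitrary algorithms.

### 6.1 Encoding Computations in Cardinalities

**Theorem 6.1.** *For every language $A\in\mathrm{NP}$ and every $\epsilon>0$, there is a single occurrence MLN $M$ and a polynomial time reduction from $A$ to the threshold version of constrained MAP in $M$, with numbers in binary. A string of length $s$ is mapped to an instance with $\log n=O(s^{1+\epsilon})$.*

*Proof.* As above, it suffices to give fixed rules and counted formulas, together with prescribed counts that admit a model exactly when the string is in $A$. The threshold is the total number of groundings of the rules.

**Rulers.** For sufficiently large $q$ and any $g\ge q$, take the construction of Section 5 with $k=3$ and $K=q^2$. Level $D$ lies in $\mathcal Y_0$ and has $K_D\ge q$ blocks. Add a predicate $Mark$ on $\mathcal U_0$. Prescribe the count $q$ for $Mark(U)$, and the count $\sum_{a=1}^q2^{ag}$ for $Mark(U)\wedge In_0(U,Y)$.

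By $(A_D)$, the names belonging to levels up to $D$ have sizes that are distinct positive powers of $2^g$. All other names have total size less than $2^g$. So the marked names are exactly those of sizes $2^g,2^{2g},\dots,2^{qg}$, and we identify them with $[q]=\{1,\dots,q\}$.

Call a copy of this construction, on fresh classes and predicates, a *ruler of scale $g$*. Since $2/\alpha_3<4$, (6) shows that $\log n\ge gq^4$ suffices for it.

**Fixing a relation.** Take rulers of distinct scales $q^{p_1},\dots,q^{p_t}$, where the $p_i$ are positive integers. Let $R$ be a predicate on their classes $\mathcal U_0$. With each $Mark$ and $In_0$ taken from the appropriate ruler, the formula
$$R(U_1,\dots,U_t)\wedge\bigwedge_{i=1}^t\big(Mark(U_i)\wedge In_0(U_i,Y_i)\big)$$
has count
$$\sum_{(a_1,\dots,a_t)\in R\cap[q]^t}2^{a_1q^{p_1}+\dots+a_tq^{p_t}}.$$
The exponents are distinct, because the numbers $a_i-1$ are base-$q$ digits. One prescribed count therefore fixes $R$ on $[q]^t$ to be any relation we choose.

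**The simulation.** Choose an integer $p\ge\max(2,5/\epsilon)$. Let $q$ be the larger of $\lceil s^{1/p}\rceil$ and a sufficiently large constant. Represent the input as a structure on $[q]$ with equality, successor, markers for the first and last elements, and two $p$-ary relations listing the positions of zeros and ones.

We use Fagin's theorem [5] in its universal form for successor structures (see [7]). It gives a fixed quantifier-free relational formula $\psi(X_1,\dots,X_v)$ such that the input is in $A$ exactly when the structure can be expanded by further relations to satisfy $\forall X_1\cdots\forall X_v\,\psi$.

Give each $X_i$ its own ruler of scale $q$. For each $b$ up to the largest arity, introduce a variable $Z_b$ with its own ruler of scale $q^{1+\min(b,p)}$. Represent each $t$-ary relation by a predicate $R(Z_1,\dots,Z_t)$. Fix the given relations by counts, which is possible because their arity is at most $p$. Also fix predicates $Eq_{bi}(Z_b,X_i)$ to be the identity on $[q]$.

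For each atom $\eta=R(X_{i_1},\dots,X_{i_t})$ of $\psi$, introduce a predicate $Q_\eta$ on the distinct variables of $\eta$, with the rule
$$\bigwedge_{b=1}^tEq_{b\,i_b}(Z_b,X_{i_b})\Rightarrow\big(Q_\eta\Leftrightarrow R(Z_1,\dots,Z_t)\big).$$
Finally, add $\psi$ as a rule, with each $\eta$ replaced by $Q_\eta$. Guard each new rule by $Mark$ on all its variables.

The theory is single occurrence. On marked tuples, each $Q_\eta$ must take the value of the atom $\eta$. Hence a model yields the required expansion, and an expansion together with the intended rulers yields a model.

Domains of size $n=2^{q^{p+5}}$ suffice, and $q^{p+5}=O(s^{1+\epsilon})$. Every prescribed count is a sum of polynomially many integers of polynomial length, computable from the block sizes and addresses. So the reduction runs in polynomial time. ∎

### 6.2 Consequences

Theorem 6.1 and Corollary 4.1 immediately give the following.

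**Corollary 6.1.** *For some fixed single occurrence MLN, the threshold version of constrained MAP with binary input is NP-complete. Unless $\mathrm P=\mathrm{NP}$, it has no algorithm running in time polynomial in $\log n$.*

**Corollary 6.2.** *Let $c\ge1$. Each of the following statements implies the next.*

1. *$\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(s^c)})$.*
2. *For every single occurrence MLN, the constrained MAP value is computable in time $2^{O((\log n)^c)}$.*
3. *$\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(s^{c+\epsilon})})$ for every $\epsilon>0$.*

*Proof.* There are $n^{O(1)}$ possible vectors of counts. By Corollary 4.1, attainability of each is an NP question of length $O(\log n)$. Testing all of them shows that 1 implies 2. Theorem 6.1, applied with $\epsilon/c$, shows that 2 implies 3. ∎

For $c=1$, statement 2 says that the constrained MAP value always has a domain lifted algorithm. This fails if, for example, some NP language cannot be decided in time $2^{O(s^{1.01})}$. That hypothesis is stronger than $\mathrm P\ne\mathrm{NP}$, but the first implication shows that a hypothesis of this kind is necessary.

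## 7 Conclusion and Future Work

Domain reduction for single occurrence MLNs survives cardinality constraints. A bounded number of constants suffices with two variables per formula. With $k\ge3$ variables, the worst-case number is $(\log n)^{\alpha_k+o(1)}$. Exact inference is always quasi-polynomial, and whether it is always polynomial is nearly equivalent to whether NP lies in deterministic time $2^{O(s)}$.

These bounds are asymptotic, and we make no claim about the practical speed of Algorithm 1. They also concern the worst MLN for each $k$. Reading the exponent of an individual MLN from its formulas, and in particular recognizing when bounded width suffices, remains open.
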